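# The Number of Predictive Modules Needed for Time Series Segmentation by Recursive Data Allocation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a scalar time series which switches among $K$ sources, and let each observation descend a tree of winner-take-all competitions, each among at most $r$ predictive modules. Such recursive allocation has been proposed as a way to obtain one module per source. We give noise-free sources, activated independently with equal probabilities, for which a tree with $m$ leaves correctly classifies at most a fraction $3\sqrt{rm}/K$ of the data, whatever the networks and the training law. The bound is sharp up to a constant: for $2\le r\le K$, a single tree with $O(K^2/r)$ leaves admits error-free predictors for any $K$ sources with distinct outputs. For binary trees and sources with independent uniform outputs in a $d$-dimensional ball, the number of leaves needed for a fixed accuracy has order $K^{(d+3)/(d+1)}$. The upper bounds concern the existence of predictors, not their training.

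## 1 Introduction

Consider the problem of sorting the observations of a switching time series according to the source which produced them. A standard method lets several predictors compete, and gives each observation to the most accurate one [2, 3]. Petridis and Kehagias [1] showed that two modules specialize in two sources, provided the allocation probabilities satisfy two feedback conditions, called A1 and A2. For $K$ sources they argued informally by recursion. A first competition separates source 1 from the composite of the other sources, a second competition splits the composite data, and so on, until every source has its own module. Their later paper [4] treats the allocation of blocks of data. Here, as in [1], observations are allocated one at a time.

In this paper we determine how far the recursion can be taken. It can fail with three sources, for every training law. To repair it, in the worst case, one needs on the order of $K^2$ modules, or $K^2/r$ if competitions among $r$ modules are allowed.

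The obstruction is that a competition cuts the real line into intervals. That fixed groups of interleaved classes cannot be separated by a threshold is noted in [5]. Our predictors may move and reverse the intervals at every step, and this leads to a problem about trees whose leaves can be rearranged to contain every permutation. For words, where nothing can be rearranged, the minimum length is $(1+o(1))K^2$ [6]. We know of no earlier solution for trees, or of an earlier bound of this kind for data allocation.

Our scalar lower bound adapts the counting argument used for superpatterns [7]. The matching construction combines three ideas from elsewhere: placement by Hall's theorem, as in batch codes [8]; several greedy scans with small overlap, as in [9]; and orders obtained by reversing digits, as in [10].

## 2 Recursive Data Allocation

The sources are Borel functions $F_1,\dots,F_K$, with $K\ge2$. The active source is $Z(t)$, and
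$$Y(t)=F_{Z(t)}(Y(t-1),\dots,Y(t-L)).$$
An *allocation tree* is a finite rooted tree in which every internal node has at least two children. It has *arity* $r$ if no node has more than $r$ children. Each node $v$ other than the root holds a module. The data are allocated as follows.

> For $t=1,2,\dots$
>
> 1. Every module $v$ issues a prediction $\hat Y_v(t)$.
> 2. Observe $Y(t)$. Starting at the root, move repeatedly to the child $v$ with the smallest $|Y(t)-\hat Y_v(t)|$, breaking ties by a fixed priority.
> 3. Let $W(t)$ be the leaf reached. Retrain the modules in any manner.

A tree with $m\ge2$ leaves has between $m$ and $2m-2$ modules, so we count leaves. In a *chain*, each internal node has two children, at least one of them a leaf. The recursion of [1] is a chain with $m=K$. A single competition among $K$ modules has $r=m=K$.

Let $N_{ij}(t)$ count the observations from source $i$ which have reached leaf $j$ by time $t$. We measure specialization by
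$$c(t)=\frac1t\sum_j\max_i N_{ij}(t).$$
A *labelling* assigns a source to every leaf, with repetitions allowed. Thus $c(t)$ is the fraction of correctly classified data under the labelling which is best in hindsight. For two sources, Theorem 2 of [1] gives $c(t)\to1$.

The lower bounds use $L=1$ and the following assumptions.

**B1** The $Z(t)$ are independent, uniform on $\{1,\dots,K\}$, and independent of $Y(0)$.

**B2** The predictions at time $t$ are measurable functions of $Y(0),Z(1),\dots,Z(t-1)$ and a random seed. The seed is independent of $Y(0)$ and the sequence $Z$.

Assumption B2 allows any architecture and any training law. The modules may even know the sources and all past labels.

Given a labelling and predictions, say that $F_i(x)$ is *routed correctly* if it would reach a leaf labelled $i$.

**Lemma 1** *Let B1 and B2 hold. Suppose that for each labelling there is a bounded Borel function $\Lambda$ with two properties. No choice of predictions routes more than $\Lambda(x)$ of the values $F_1(x),\dots,F_K(x)$ correctly; and the time average of $\Lambda(Y(t))$ converges almost surely to a limit at most $\beta$. Then $\limsup c(t)\le\beta/K$ almost surely.*

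*Proof.* Fix a labelling. Given the past and the seed, the predictions at time $t$ are fixed and $Z(t)$ is uniform. So the conditional probability of a correct classification is at most $\Lambda(Y(t-1))/K$. By the strong law for bounded martingale differences, the upper limit of the fraction of correct steps is at most $\beta/K$. Finally, $c(t)$ is the maximum of these fractions over finitely many labellings. ∎

A *drawing* of a tree orders the children of each node, and hence orders the leaves from left to right.

**Lemma 2** *For scalar observations and any fixed predictions, there is a drawing in which the leaf reached by $y$ moves weakly to the right as $y$ increases.*

*Proof.* At a given node, the values of $y$ won by the different children form disjoint intervals, some possibly empty. Order the children as their intervals are ordered. ∎

## 3 Limits of Specialization

**Scalar observations.** Let $\tau(x)=\min(2x,2-2x)$ be the tent map on $[0,1]$, and let $\tau^n$ be its $n$-th iterate. The maps $\tau$ and $\tau^2$ are two of the sources in the experiments of [1].

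**Theorem 1** *Let $q$ be an integer with $2^q\ge K^2$, let $F_i=\tau^{qi}$, and let $Y(0)$ be uniform on $[0,1]$. If B1 and B2 hold, then every tree of arity $r$ with $m$ leaves satisfies*
$$\Pr\left[\limsup_{t\to\infty}c(t)\le\frac{3\sqrt{rm}}K\right]=1.$$

These sources have distinct values at all but finitely many $x$. A single competition among the $K$ exact predictors therefore almost surely makes no errors. By contrast, the recursion of [1] has accuracy at most $3\sqrt{2/K}$, which tends to zero. Accuracy $\gamma$ requires at least $\gamma^2K^2/(9r)$ leaves.

**Theorem 2** *There is an absolute constant $C$ such that, for $2\le r\le K$, some labelled tree of arity $r$ with at most $CK^2/r$ leaves has the following property. For any scalar sources $F_1,\dots,F_K$ there are Borel predictors, using the same $L$ lags, which route all of $F_1(x),\dots,F_K(x)$ correctly whenever these values are distinct.*

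The tree depends only on $K$ and $r$, and no assumption on the switching is needed. The two theorems determine the whole tradeoff between size and accuracy.

**Corollary** *In the setting of Theorem 1, let $2\le r\le\min(K,m)$. The best long-run accuracy attainable with arity $r$ and at most $m$ leaves is within absolute constant factors of $\min(1,\sqrt{rm}/K)$.*

Indeed, put $k=\min(K,\lfloor\sqrt{rm/C}\rfloor)$. If $k\ge r$, apply Theorem 2 to $k$ of the sources, which gives accuracy at least $k/K$. If $k<r$, then $r>\sqrt{rm/C}$, and one competition among $r$ exact predictors gives accuracy at least $r/K$.

**Proof of Theorem 1.** The map $\tau^n$ sends each dyadic interval of length $2^{-n}$ affinely onto $[0,1]$. This has the following consequence.

(T) If $x$ is uniform and the integers $0\le n_1<n_2<\cdots$ have gaps at least $a$, then the numbers $\lfloor2^a\tau^{n_j}(x)\rfloor$ are independent and uniform on $\{0,\dots,2^a-1\}$.

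Given the sequence $Z$, we have $Y(t)=\tau^{n_t}(Y(0))$ with $n_t$ strictly increasing. Apply (T) and the strong law to each residue class of $t$ modulo $a$, for every $a$. It follows that $Y(t)$ is almost surely equidistributed in $[0,1]$.

Fix a labelling. Call a sequence $(i_1,\dots,i_k)$ of distinct labels *admissible* if it is a subsequence of the leaf labels in some drawing. Let $\Lambda(x)$ be the greatest length of an admissible sequence with
$$F_{i_1}(x)<\dots<F_{i_k}(x).\tag{1}$$
Correctly routed values reach different leaves, so by Lemma 2 there are at most $\Lambda(x)$ of them. Since $\Lambda$ is a step function, its time average tends to $E\Lambda(x)$, with $x$ uniform. By Lemma 1 it suffices to show that $E\Lambda\le3\sqrt{rm}$.

Choose $k$ leaves. For each internal node $v$ above a chosen leaf, let $k_v$ count the children whose subtrees contain a chosen leaf. Then $\sum_v(k_v-1)=k-1$. The drawings therefore induce at most
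$$\prod_v k_v!\le\prod_v r^{k_v-1}=r^{k-1}$$
orders on the chosen leaves. Hence there are at most $\binom mk r^{k-1}$ admissible sequences of length $k$.

Put $Q=2^q$. Event (1) implies that the numbers $\lfloor QF_{i_j}(x)\rfloor$ are nondecreasing in $j$. By (T), its probability is at most
$$\binom{Q+k-1}kQ^{-k}=\frac1{k!}\prod_{j<k}\Big(1+\frac jQ\Big)\le\frac{\sqrt e}{k!},$$
because $k^2\le Q$. Let $k_0=e\sqrt{rm}$. For $k>k_0$, Stirling's inequality and the bound $z\le e^{z-1}$ give
$$\Pr(\Lambda\ge k)\le\frac{\sqrt e}r\,\frac{(rm)^k}{(k!)^2}\le\frac{\sqrt e}{4\pi}\Big(\frac{k_0}k\Big)^{2k}\le\frac{\sqrt e}{4\pi}\,e^{-2(k-k_0)}.$$
Summing over $k$, we get $E\Lambda\le k_0+0.16\le3\sqrt{rm}$. ∎

**Proof of Theorem 2.** Put
$$u=K/r,\qquad b=\lfloor r/2\rfloor,\qquad n=\lceil K/b\rceil,$$
and choose $G=2^h$ with $4n\le G<8n$. Then $8u\le G<32u$.

A *block* is a set of at most $b$ labels. A *unit* gives each of the $K$ labels a list of 20 *bins* from $\{1,\dots,r\}$, with repetitions allowed. A block *fits* a unit if its labels can be assigned distinct bins from their lists. We place $G$ units at the leaves of a complete binary tree of depth $h$.

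Lists of bounded length cannot in general make every block fit. We use the freedom to redraw the binary tree to avoid all bad combinations at once.

**Lemma 3** *There is an absolute constant $u_0\ge1$ such that, if $u\ge u_0$, the units can be chosen as follows. For any disjoint blocks $B_1,\dots,B_n$, there are a drawing of the binary tree and distinct units $g_1,\dots,g_n$, appearing in this order, such that each $B_\ell$ fits $g_\ell$.*

*Proof.* Choose all list entries independently and uniformly. Limits below are taken as $u\to\infty$, uniformly in $r$.

*Step 1: obstructions.* A set of $j\le b$ labels is an *obstruction* for a unit if its lists contain fewer than $j$ distinct bins. By Hall's theorem, a block containing no obstruction fits. A given $j$-set is an obstruction with probability at most
$$\binom rj(j/r)^{20j}\le\big(e(j/r)^{19}\big)^j.$$
Let $j_0=ru^{-1/6}$ and $j_1=\lfloor j_0\rfloor+1$. Using $\binom Kj\le(eur/j)^j$, the probability that some unit has an obstruction of size at most $j_0$ is at most
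$$G\sum_{1\le j\le j_0}\big(e^2u(j/r)^{18}\big)^j\le G\sum_{j\ge1}(e^2u^{-2})^j\to0.\tag{2}$$

Say that a unit *rejects* a block if the block contains an obstruction of size at least $j_1$. For a given unit and block, this has probability at most
$$\sum_{j_1\le j\le b}\big(e^2(j/r)^{18}\big)^j\le\sum_{j\ge j_1}2^{-15j}\le e^{-9j_1}=:p.$$
Put $s=\lceil u^{1/5}\rceil$ and $H=sj_1$. Then $p^s=e^{-9H}$, $H\ge s$, and $H\ge ru^{1/30}$. For large $u$, the number of blocks is therefore at most $(eu)^r\le e^H$.

*Step 2: drawings which rarely agree.* Identify the units with the strings $g\in\{0,1\}^h$. Each $a\in\{0,1\}^h$ defines a drawing, which orders the units lexicographically by $g\oplus a$. Let $M(a,a')$ be 2 raised to the number of coordinates where $a$ and $a'$ agree.

Suppose that the drawings $a$ and $a'$ order a set of units identically. Two members of this set cannot first differ at a coordinate where $a$ and $a'$ differ. So the members are distinguished by the remaining coordinates, and there are at most $M(a,a')$ of them.

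For independent uniform $a,a'$, the mean of $M(a,a')$ is $(3/2)^h$. We can therefore fix $a_1,\dots,a_s$, independently of the lists, with
$$\sum_{i<j}M(a_i,a_j)\le\tfrac12s^2(3/2)^h.\tag{3}$$
The probability that some block is rejected by $s$ consecutive units in one of these drawings is at most
$$e^H\,sG\,p^s\le sG\,e^{-8s}\to0.\tag{4}$$

*Step 3: scans.* Given disjoint blocks $B_1,\dots,B_n$, scan each of the $s$ drawings from left to right. Offer the first unplaced block $B_\ell$ to the current unit $g$. If $g$ rejects it, record the pair $(\ell,g)$; otherwise place it there. In either case move to the next unit. A scan *fails* if it ends with a block unplaced. A failed scan records more than $G-n\ge3G/4$ pairs.

Suppose that all $s$ scans fail and that the event in (4) does not occur. Each scan then records fewer than $s$ pairs with any given $\ell$. If two scans both record $(\ell,g)$ and $(\ell',g')$ with $\ell<\ell'$, then $g$ precedes $g'$ in both drawings. By Step 2, scans $i$ and $j$ share at most $sM(a_i,a_j)$ pairs. By (3), the number of distinct recorded pairs is at least
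$$sG\Big(\tfrac34-\tfrac12s^2(3/4)^h\Big)\ge\frac{sG}2$$
for large $u$, since $(3/4)^h\le G^{-0.41}$ and $s^2=O(G^{0.4})$.

*Step 4: the union bound.* There are at most $e^{Hn}$ sequences of blocks. The record of a failed scan is determined by its $G$ outcomes, so there are at most $2^{sG}$ collections of $s$ records. Fix the blocks and a collection containing at least $sG/2$ distinct pairs. Different pairs involve disjoint sets of list entries, because the blocks are disjoint. The corresponding rejections are thus independent. Hence the probability that any such blocks and records occur is at most
$$e^{Hn}\,2^{sG}\,p^{sG/2}\le\exp\Big(\frac{HG}4+HG-\frac{9HG}2\Big)\to0.\tag{5}$$

For large $u$, some choice of lists avoids the events in (2), (4) and (5). For this choice, every sequence of disjoint blocks has a successful scan. There are no small obstructions, so each placed block fits its unit. ∎

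We now build the tree, first for $u\ge u_0$. Turn each unit into a node whose children are its nonempty bins. Below each bin put a binary tree with one leaf for each label which lists that bin. Nodes with one child make no decision and can be contracted. The result has arity $r$ and at most $20KG\le640K^2/r$ leaves.

Let the values $F_i(x)$ be distinct. Sort the labels by these values, cut the sorted list into $n$ consecutive blocks, and apply Lemma 3. At each node of the upper binary tree, the values destined for the left child are all smaller than those destined for the right child. Choose a point $\theta$ strictly separating them, and let these children predict $\theta-1$ and $\theta+1$. Every value then reaches its unit.

Within that unit the labels of the block have distinct bins. Let all modules on the path from the bin assigned to $i$ down to its leaf $i$ predict $F_i(x)$. Let the other modules below the unit's root predict $1+\max_iF_i(x)$. Each value has zero error on its own path and positive error on competing branches, so it is routed correctly. All discrete choices depend only on the order of the values, so the predictors can be taken to be Borel.

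It remains to treat $u<u_0$. If $K\ge2u_0$, use the construction with arity $r'=\lfloor K/u_0\rfloor$, which satisfies $2\le r'\le r$. It has at most $1280u_0K\le1280u_0K^2/r$ leaves. If $K<2u_0$, use a binary tree with $K$ positions, each holding a binary tree on all $K$ labels, and send the $\ell$-th smallest value to the $\ell$-th position. This takes $K^2\le2u_0K^2/r$ leaves. ∎

**Vector observations.** The obstruction is not confined to the real line. Let $d\ge2$, let $\mu$ be the uniform distribution on the unit ball of $\mathbb R^d$, and measure errors in the Euclidean norm. Call sources on the ball *independent* if $F_1(x),\dots,F_K(x)$ are independent with law $\mu$ when $x$ has law $\mu$. Such sources exist, because $\mu$ and its $K$-fold product define isomorphic probability spaces.

**Theorem 3** *Let the sources be independent, let $Y(0)$ have law $\mu$, and let B1 hold. There is a constant $C_d$, depending only on $d$, such that:*

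(i) *under B2, every binary tree with $m$ leaves has $\limsup c(t)\le C_d\,m^{(d+1)/(d+3)}/K$ almost surely;*

(ii) *for $0<\varepsilon<1$, some chain with at most $C_d\,\varepsilon^{-1}K^{(d+3)/(d+1)}$ leaves admits Borel predictors for which $\liminf c(t)\ge1-\varepsilon$ almost surely.*

Thus any fixed accuracy strictly between 0 and 1 takes on the order of $K^{5/3}$ modules in the plane. In no fixed dimension is a linear number enough.

We use two published results, in which $A$ depends only on $d$.

- For $0<\delta\le1$ there are at most $\exp(A\delta^{-(d-1)/2})$ pairs of Borel sets $U^-\subseteq U^+$, with $\mu(U^+\setminus U^-)\le\delta$, such that every compact convex subset of the ball lies between the members of some pair [11, Corollary 2.7.9]. We include the empty set.
- Take $K$ independent points with law $\mu$, and repeatedly delete the vertices of their convex hull. The expected number of rounds needed to delete all the points is at most $AK^{2/(d+1)}$ [12].

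**Proof of Theorem 3.** The process $Y(t)$ is a stationary Markov chain. If $f\in L^2(\mu)$ has mean zero, independence gives $\|K^{-1}\sum_if\circ F_i\|^2=\|f\|^2/K$. So the chain is ergodic, and time averages converge to $\mu$-averages.

(i) Fix a labelling and put $w=m^{(d+1)/(d+3)}$. Repeatedly mark a lowest node whose subtree has at least $w$ unassigned leaves, and assign those leaves to it. Finally mark the root and give it any remaining leaves. Each leaf is then assigned to the nearest marked node at or above it. Since the tree is binary, each marked node receives fewer than $2w$ leaves. The number $J$ of marked nodes is at most $m/w+1\le2m^{2/(d+3)}$. Let $I_v$ be the set of labels of the leaves assigned to $v$.

For any predictions, the points of $\mathbb R^d$ which pass through a node $v$ form a convex set. These sets are nested along branches and disjoint for incomparable nodes. Let $\Gamma_v$ be the convex hull of the values $F_i(x)$ passing through $v$. For marked $v$, put
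$$R_v=\Gamma_v\setminus\bigcup_{v'}\Gamma_{v'},$$
where $v'$ ranges over the nearest marked descendants of $v$. The sets $R_v$ are disjoint. A correctly routed value $F_i(x)$ lies in some $R_v$ with $i\in I_v$.

Enclose each $\Gamma_v$ in a pair $(U_v^-,U_v^+)$ with $\delta=1/J$, and put
$$\tilde R_v=U_v^+\setminus\bigcup_{v'}U_{v'}^-.$$
Then $R_v\subseteq\tilde R_v$ and $\sum_v\mu(\tilde R_v)\le1+2J\delta=3$.

Now consider all families $(\tilde R_v)$ which are formed in this way from arbitrary pairs and have total measure at most 3. This collection does not depend on $x$ or on the predictions, and it has at most $\exp(AJ^{(d+1)/2})$ members. For each family, let $X(x)$ count the labels $i$ such that $F_i(x)\in\tilde R_v$ for some $v$ with $i\in I_v$. Let $\Lambda(x)$ be the maximum of $X(x)$ over the families. Then $\Lambda(x)$ bounds the number of correctly routed values.

For a fixed family, $X$ is a sum of independent indicators with mean at most $\sum_v|I_v|\,\mu(\tilde R_v)\le6w$. Hence $Ee^X\le e^{6(e-1)w}\le e^{11w}$. By Jensen's inequality,
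$$E\Lambda\le\ln\sum Ee^X\le11w+AJ^{(d+1)/2}\le C_dw.$$
Lemma 1 gives (i).

(ii) Let $P=\lceil AK^{2/(d+1)}/\varepsilon\rceil$. Use a chain of $PK$ competitions whose successive leaves are labelled $1,\dots,K$, repeated $P$ times, followed by one final leaf.

Consider a competition whose leaf is labelled $i$. If $F_i(x)$ is still present and is a vertex of the convex hull of the values still present, cut it off from the others by a hyperplane. Otherwise pass all values on. Either action is realized by two predictions which are mirror images in a suitable hyperplane. Taking the first suitable one in a list of the rational hyperplanes makes the predictors Borel.

A vertex remains a vertex when other points are deleted. By induction, the values left after $\ell$ passes through the labels are among those left after $\ell$ rounds of hull deletion. By Markov's inequality, all values are routed correctly on a set of $x$ of measure at least $1-\varepsilon$. Ergodicity completes the proof. ∎

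## 4 Examples

**Example A: three sources.** Take $F_1=\tau$, $F_2=\tau^2$ and $F_3=\tau^3$, with $Y(0)$ uniform and B1, B2 in force. Put $z=\tau(x)$, which is uniform. Comparing $z$, $\tau(z)$ and $\tau^2(z)$ gives Table 1.

*Table 1: The source which has the middle value*

| Source | Range of $z$ | Probability |
|---|---|---|
| 1 | $(2/5,\,4/5)$ | $2/5$ |
| 2 | $(0,\,1/3)$ | $1/3$ |
| 3 | $(1/3,\,2/5)\cup(4/5,\,1)$ | $4/15$ |

In a binary tree with three leaves, one leaf is a child of the root, and it lies at an end of every drawing. When its source has the middle value, at most two values are routed correctly. A labelling which omits a source does no better. Lemma 1 therefore gives, almost surely,
$$\limsup c(t)\le1-\frac13\cdot\frac4{15}=\frac{41}{45}.$$
Separating source 3 first attains this value.

The same argument applies to the first competition alone. Whichever source it tries to separate from the other two, it misallocates at least $4/45$ of the data in the long run. So the conclusion of the two-source theorem of [1] is false for this composite source, and no choice of networks or training law can make its hypotheses hold.

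**Example B: consecutive iterates.** Take $F_i=\tau^i$ for $i=1,\dots,K$, under the same assumptions, and put $\kappa=\lceil2\log_2K\rceil$. Divide the labels into residue classes modulo $\kappa$, and let $m_a$ leaves carry labels from class $a$. The calculation in Theorem 1 applies within each class, so $E\Lambda\le\sum_a3\sqrt{rm_a}$. Hence, almost surely,
$$\limsup c(t)\le\frac{3\sqrt{\kappa rm}}K.$$
Only the order of the values matters. The increasing conjugacy $x\mapsto\sin^2(\pi x/2)$ therefore transfers this bound, Example A and Theorem 1 to iterates of the logistic map $4x(1-x)$, started from the arcsine law.

## 5 Conclusion

We have shown that the two-source result of [1] cannot be extended by recursion to give one module per source. For scalar sources with distinct outputs, the worst-case number of modules is $\Theta(K^2/r)$, both for a fixed positive accuracy and for error-free allocation. In the worst case, a linear number of modules is enough only if some competition involves a constant fraction of $K$ modules.

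The lower bounds concern minimum-error allocation of single observations under independent switching. They do not cover rules which exploit long runs of one source. Nor do they cover the serial method of [1], whose threshold test passes on the complement of an interval and so escapes Lemma 2. Our upper bounds use predictors built from the sources, and we have not optimized their constants. Whether a training law can find such predictors from unlabelled data remains open.
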